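# The shortest guaranteed error bar in noisy quantum metrology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugiyama derived an error bar for quantum metrology that holds with probability $1-\epsilon$ for any finite number $n$ of trials, given a probe, a measurement and a known noise model. We construct an error bar with the same guarantee for an arbitrary compact family of finite-dimensional channels, which may include unknown noise. For $\epsilon=e^{-nr}$ and any $r>0$, its limiting size is given by a variational formula involving one copy of the channel. A matching converse covers all probes, adaptive controls and causal orders. For small $r$ we find the exact constant in the Heisenberg limit for noisy channels. For a lossy Ramsey interferometer, the optimal error bar is $2/\pi$ times the one predicted by the ultimate quantum Fisher information, even if the loss rate is unknown.

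## I. Introduction

Quantum metrology estimates a parameter $\phi$ from $n$ uses of a channel $\kappa_\phi$. Depending on the noise, the best error scales as $1/n$ (the Heisenberg limit, HL) or as $1/\sqrt n$ (the standard quantum limit, SQL). These limits are usually expressed through the Fisher information, which does not certify the result of a finite experiment.

Sugiyama [1] gave such a certificate. His Theorem 1 provides a function $\delta$ of the data such that the least squares estimate is within $\delta$ of $\phi$ with probability at least $1-\epsilon$, for all $n$, $\epsilon$ and $\phi$. It leaves three restrictions:

- One probe and one measurement are repeated.
- The mean outcome must be a known, injective function of $\phi$ with nonzero derivative.
- No lower bound shows how far $\delta$ is from optimal.

We remove the first two restrictions, and we determine the optimal error bar when $\epsilon$ is exponentially small in $n$. Section II describes the setting and earlier work. Section III gives the procedure, its guarantee and the converse. Section IV evaluates the optimum in the HL and SQL cases and for a Ramsey interferometer. Section V treats systematic errors and limitations, and Sec. VI is a summary. The proofs are in the appendices.

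## II. Preliminaries

### A. Procedures and assumptions

A *model* is a compact set $\mathcal M$ of pairs $(\theta,\kappa')$, where $\theta$ lies in a compact interval $\Phi$ and $\kappa'$ is a channel from $\mathbb C^d$ to $\mathbb C^{d'}$. Our only assumption is that the true pair $(\phi,\kappa)$ belongs to $\mathcal M$. Several channels may share one value of $\theta$, which describes unknown noise.

Let $C_\kappa$ be the Choi matrix. A *strategy* with $n$ uses is a positive-operator-valued measure $T$, not necessarily normalized to the identity, such that $\mathrm{Tr}[T(\cdot)C_{\kappa'}^{\otimes n}]$ is a probability distribution for every channel $\kappa'$. This includes adaptive control, error correction and indefinite causal order [2]. A strategy is *parallel* if it sends one state, possibly entangled with an ancilla, through $\kappa^{\otimes n}$ and then measures.

### B. Standard benchmarks

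If a measurement has mean $f(\phi)$ and variance $\mathbb V$, its linearized uncertainty (LU) is $B_{\rm LU}/\sqrt n$, where $B_{\rm LU}=\sqrt{\mathbb V}/|f'(\phi)|$.

For a smooth family with linearly independent Kraus operators $K_a(\theta)$, put $V_\theta=\sum_aK_a(\theta)\otimes|a\rangle$ and $H=iV^\dagger\dot V$. Let $\mathcal K$ be the space of Hermitian matrices in the span of the $K_a^\dagger K_b$. With $\|\cdot\|$ the operator norm, define

$$
\Delta=2\min_{Q\in\mathcal K}\|H-Q\|,\qquad
F=4\min_{h:\ H+V^\dagger hV=0}\|\dot V-ihV\|^2 , \tag{1}
$$

where $h$ is Hermitian and acts on the index $a$. Zhou and Jiang [3], completing the bounds of [4,5], proved that the largest quantum Fisher information of $n$ parallel uses is asymptotic to $\Delta^2n^2$ if $\Delta>0$, and to $Fn$ if $\Delta=0$.

### C. Confidence intervals

A strategy with output $(\phi^{\rm est},\delta)$ is *exact* if $|\phi^{\rm est}-\phi|\le\delta$ holds with probability at least $1-\epsilon$ for every $(\phi,\kappa)\in\mathcal M$. As in [1], $\delta$ may depend on the data, and we measure its size by $\mathbb E[\delta]$.

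We first compare our problem with known results. For a fixed measurement, the concentration inequalities in [1] can now be replaced by Gaffke's interval. Vlassis and Thomas proved its validity, and Ming et al. [6] proved its efficiency as an interval for a bounded mean, including for exponentially small $\epsilon$. That optimizes the data processing but not the experiment.

On the quantum side, Walter and Renes [7] gave lower bounds on confidence regions, and Hayashi [8] studied large deviations in state estimation. Meyer et al. [9] bounded the error exponent at fixed tolerance, and determined it for commuting states and noiseless phase estimation (see also [10]).

Our problem is also a test of one channel against a family of channels. Against a single channel, the Stein exponent is a regularized relative entropy and is attained in parallel [11]. Against a family, regularization appears already for states [12]. Families of channels were studied in [13]. We need a formula without regularization for an arbitrary compact family of noisy channels, valid against all strategies.

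## III. Results

Let $\mathcal X$ be the space of linear maps from $\mathbb C^d$ to $\mathbb C^D:=\mathbb C^{d'}\otimes\mathbb C^{dd'}$. The last factor is the environment. Every channel has an isometric dilation in $\mathcal X$, unique up to a unitary on the environment. Fix a dilation $V$ of $\kappa$.

A function is plurisubharmonic (psh) if it is upper semicontinuous and subharmonic on complex lines. We call a psh function $u:\mathcal X\to[-\infty,\infty)$ a *witness* if

$$
u(cX)=u(X)+\ln|c|^2,\qquad u\le0\ \text{on isometries},\qquad u(V)=0 . \tag{2}
$$

For an open interval $I$, let $\mathcal A(I)$ be the compact set of all dilations of channels $\kappa'$ such that $(\theta,\kappa')\in\mathcal M$ for some $\theta\notin I$. Define

$$
R(\kappa,I)=\sup_{u\ \rm witness}\ \inf_{X\in\mathcal A(I)}[-u(X)],\qquad
\delta_*(\kappa,r)=\inf\Big\{\frac{|I|}2:R(\kappa,I)>r\Big\}. \tag{3}
$$

The first expression is a convex optimization problem, related to Siciak's extremal functions [14]. It involves one copy of the channel and does not depend on the choice of $V$.

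Our procedure first estimates and then verifies, an idea going back to Chernoff [15]. Put

$$
L=\ln(2/\epsilon),\qquad n_1=\lceil n/\sqrt{1+L}\,\rceil,\qquad n_2=n-n_1 .
$$

Fix a finite informationally complete measurement on the Choi state, with outcome distribution $P_{\kappa'}$.

**Step 1.** Perform this measurement $n_1$ times, obtaining frequencies $\hat P$. Let $I_1$ be the smallest interval containing every $\theta$ for which some $(\theta,\kappa')\in\mathcal M$ has $\|P_{\kappa'}-\hat P\|_2\le(1+\sqrt L)/\sqrt{n_1}$. If there is no such $\theta$, take any point of $\Phi$.

**Step 2.** A *certificate* for an open interval $I$ is a parallel test with $n_2$ uses whose probability of passing is

- at most $\epsilon/2$ for every $(\theta,\kappa')\in\mathcal M$ with $\theta\notin I$, and
- at least $1-L^{-1/3}$ for every channel $\kappa'$ with $\|P_{\kappa'}-\hat P\|_2\le L^{1/3}/\sqrt n$.

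These are semidefinite conditions, and any $I\supset\Phi$ has a trivial certificate. Choose an interval $I_2$ with a certificate whose length is within $1/n$ of the infimum. Run its certificate.

**Step 3.** If the test passes, report the shorter of $I_1$ and $I_2$. Otherwise report $I_1$. Let $\phi^{\rm est}$ and $\delta$ be the midpoint and half-length of the reported interval.

**Theorem 1.** *For every model, every $n\ge1$, every $\epsilon\in(0,1)$ and every $(\phi,\kappa)\in\mathcal M$,*

$$
|\phi^{\rm est}-\phi|\le\delta
$$

*holds with probability at least $1-\epsilon$. If $n\to\infty$ and $L/n\to r\in(0,\infty)$, then*

$$
\limsup\ \mathbb E[\delta]\le\delta_*(\kappa,r). \tag{4}
$$

The next theorem shows that this size is optimal at each true channel separately.

**Theorem 2.** *Consider any exact strategy.*

*(a) For all $n$ and $\epsilon$, if under $\kappa$ the reported interval is contained in an open interval $I$ with probability $p$, then*

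$$
nR(\kappa,I)\ge p\ln(1/\epsilon)-\ln2 . \tag{5}
$$

*(b) Let $n\to\infty$ and $L/n\to r\in(0,\infty)$. Then $\liminf\mathbb E[\delta]\ge\sup_{r'<r}\delta_*(\kappa,r')$ under any one of the following conditions:*

1. *Under $\kappa$, the endpoints of the interval converge in probability to constants.*
2. *All Choi matrices in the model are positive definite.*
3. *For some fixed $\beta>0$, the strategies remain exact when each channel in the model may be replaced by any channel within distance $\beta$.*

Since $\delta_*$ is monotone in $r$, the two theorems match for all but countably many $r$. Two parallel rounds are then as good as arbitrary adaptive control. The intervals of [1] and [6] satisfy condition 1.

The proofs are given in Appendices B and C, and we outline them here. The probability of an outcome is a sum of squared moduli of polynomials in the dilation $X$. Its logarithm is therefore psh, and each strategy supplies a witness. This gives Theorem 2.

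The main step is the opposite direction, in which a witness must be turned into a physical probe. We maximize the witness over unitaries on $\mathbb C^D$. The result defines an invariant inner product on polynomials, and every such inner product is realized by a parallel probe. Hörmander's estimate then shows that a spectral projection is a certificate.

## IV. Analysis

### A. Relation to the LU

Assume the setting of [1]. The family $\kappa_\theta$ is known, and a measurement with bounded outcomes has a continuously differentiable mean $f$ with $f'\ne0$ on $\Phi$. Assume also $\mathbb V>0$. The mean is a linear function of the channel, so $|\theta-\phi|\le C\|P_{\kappa_\theta}-P_{\kappa_\phi}\|_2$. Hence $\delta\le|I_1|/2=O(L^{3/4}/\sqrt n)$ for all $n$ and $\epsilon$.

Now let $L\to\infty$ with $L/n\to0$. Consider the test that repeats this measurement $n_2$ times and passes if the sample mean is within $L^{2/5}/\sqrt n$ of $f(\phi)$. Suppose $\|\hat P-P_\kappa\|_2\le L^{1/3}/\sqrt n$. By the inequalities of Chebyshev and Bernstein, the test is eventually a certificate for the interval $\phi\pm(1+\gamma)B_{\rm LU}\sqrt{2L/n}$, for any $\gamma>0$.

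By Eq. (B3), the probability that this supposition or the chosen test fails is $O(L^{-1/3})$. Therefore

$$
\mathbb E[\delta]\le(1+o(1))\,B_{\rm LU}\sqrt{2L/n}.
$$

Thus the procedure retains the leading term of [1] in this regime.

### B. Relation to the HL and SQL

**Theorem 3.** *Let $\mathcal M=\{(\theta,\kappa_\theta):\theta\in\Phi\}$ with $\theta\mapsto\kappa_\theta$ continuous and injective. Let $\phi$ be an interior point near which the Kraus operators are real analytic and linearly independent. As $r\to0$, the following hold.*

*(a) If $\Delta>0$ at $\phi$, then $\delta_*=(1+o(1))\,r/\Delta$.*

*(b) If $\Delta=0$ and $\dim\mathcal K$ is constant near $\phi$, and $F>0$ at $\phi$, then*

$$
\Big(\frac2\pi-o(1)\Big)\sqrt{\frac{2r}F}\ \le\ \delta_*\ \le\ (1+o(1))\sqrt{\frac{2r}F}. \tag{6}
$$

The proof is in Appendix D. Part (a) says that the guaranteed HL is $\ln(1/\epsilon)/(n\Delta)$. It extends the noiseless law [9,10] to noisy channels.

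### C. Example: Ramsey interferometer

Each use imprints a phase $\theta$ on a two-level atom. Take $|\Phi|<2\pi$, with $\phi$ in the interior. The values of $F$ below are from [5], and the last column is proved in Appendix E.

| Noise | Benchmark | $\delta_*$ as $r\to0$ |
|---|---|---|
| None | $\Delta=1$ | $r$ |
| Dephasing, visibility $0<\lambda<1$ | $F=\lambda^2/(1-\lambda^2)$ | $\sqrt{2r/F}$ |
| Loss, survival probability $0<\eta<1$ | $F=\eta/(1-\eta)$ | $\frac2\pi\sqrt{2r/F}$ |

Both constants in Eq. (6) are thus attained. The last row also holds when $\eta$ is unknown.

For comparison, repeat any fixed $N$-atom probe and finite measurement with positive outcome probabilities. Its Fisher information per atom is at most $F$. By the classical Stein lemma, no processing of its data gives an exact error bar below $(1-o(1))\sqrt{2r/F}$. Under loss, Theorem 1 therefore shortens the best such error bar by about 36%.

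## V. Discussion

### A. Unknown systematic errors

In [1], unknown noise is handled by a worst-case correction that does not vanish as $n\to\infty$, and joint estimation is left open. Theorems 1 and 2 cover this case directly. If the channel determines $\phi$, compactness shows that $I_1$ shrinks to $\phi$ in probability at fixed $\epsilon$. Equation (3) gives the cost of the unknown noise at high confidence.

An unstructured error of size $\beta$ is included by enlarging $\mathcal M$. As $\beta\downarrow0$, the enlarged sets decrease to $\mathcal A(I)$. Witnesses are upper semicontinuous, so the enlarged model's $\delta_*$ decreases to the original one. Condition 3 of Theorem 2 can thus be met at arbitrarily small cost.

### B. Limitations

Exactness holds for all finite data, but we prove optimality only for exponentially small $\epsilon$. We claim no gain at a fixed level such as 95%. The certificates use large entangled probes, noiseless ancillas and collective measurements. We do not give an efficient algorithm for Eq. (3).

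## VI. Summary

We constructed an exact error bar for any compact model of finite-dimensional channels and identified its optimal size at exponentially high confidence. The optimum has a single-copy formula and is reached in two parallel rounds. The formula gives the guaranteed HL for noisy channels. It also shows that a lossy interferometer admits error bars shorter by a factor $2/\pi$ than its Fisher information predicts.

## Appendix A: Notation and tools

We call the first property in Eq. (2) *homogeneity*. For isometries, put $\mathrm{dist}(X,V)=\min_\alpha\|X-e^{i\alpha}V\|_2$. The function

$$
u_V(X)=\ln|\mathrm{Tr}(V^\dagger X)/d|^2
$$

is a witness, and $u_V\le-\mathrm{dist}(X,V)^2/d$ on isometries. Convex combinations of witnesses are witnesses.

Every witness satisfies

$$
u(X)\le\ln\|X\|^2 . \tag{A1}
$$

To see this, replace the singular values of a contraction by complex variables and apply the maximum principle on the polydisc.

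We use three known results.

**(T1) Regularization** [16, applied to projective space]. A homogeneous psh function is the decreasing limit of smooth homogeneous psh functions on $\mathcal X\setminus\{0\}$. In particular, their maxima on each compact set converge to its maximum.

**(T2) Hörmander's estimate** [17, Theorem 2.2.1′]. Let $\Psi$ be psh on $\mathbb C^m$, with complex Hessian at least $c(\xi)\mathbb 1$ in the sense of distributions, where $c$ is positive and continuous. For each smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form $\alpha$, there is $v$ with $\bar\partial v=\alpha$ and

$$
\int|v|^2e^{-\Psi}\le2\int c^{-1}|\alpha|^2e^{-\Psi}.
$$

**(T3) Schur–Weyl duality.** An operator on $\mathrm{Sym}^n(\mathcal H_1\otimes\mathcal H_2)$ commuting with all unitaries $(U\otimes\mathbb 1)^{\otimes n}$ is the restriction of an operator acting only on $\mathcal H_2^{\otimes n}$. If the first lies between $0$ and $\mathbb 1$, the second can be chosen so too. This follows from Schur's lemma and the decomposition $\mathrm{Sym}^n=\bigoplus_\mu Q_\mu(\mathcal H_1)\otimes Q_\mu(\mathcal H_2)$ into irreducible representations. It is used to remove purifications in [18].

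## Appendix B: Proof of Theorem 1

**Lemma 1.** *Let $0<r<R(\kappa,I)$. For all large $n$, there is a parallel test with $n$ uses that passes with probability at most $e^{-nr}$ on $\mathcal A(I)$. It passes with probability $1-O(n^{-1/2})$, uniformly on a fixed neighborhood of $\kappa$.*

*Proof.* Write $\mathcal A=\mathcal A(I)$, which we may assume is nonempty.

**1. Two weights.** We construct continuous homogeneous psh functions $\tilde u\le\omega$ on $\mathcal X\setminus\{0\}$ such that:

- (i) $\omega(UX)=\omega(X)$ for all $U\in\mathrm U(D)$.
- (ii) $\tilde u=\omega$ near $V$.
- (iii) $\omega-\tilde u>r$ on $\mathcal A$.
- (iv) $\tilde u-\gamma\ln\|X\|_2^2$ is psh for some $\gamma>0$.

Take a witness with $u<-r$ on $\mathcal A$. After mixing in a small multiple of $u_V$, we may also assume that $u<0$ on all isometries with $\mathrm{dist}(X,V)>0$.

By upper semicontinuity, there is a compact neighborhood $\mathcal U$ of the identity in $\mathrm U(D)$ such that $u<-r$ on $\mathcal U\mathcal A$. The group acts transitively on isometries. Hence there is $\varrho>0$ such that any two isometries within Hilbert–Schmidt distance $\varrho$ of $V$ differ by an element of $\mathcal U$.

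By (T1), there is a continuous homogeneous psh function $u'\ge u$ such that $u'<-r$ on $\mathcal U\mathcal A$ and $u'<0$ on isometries with $\mathrm{dist}(X,V)\ge\varrho$. Define

$$
\omega(X)=\max_{U\in\mathrm U(D)}u'(UX),\qquad \tilde u(X)=\max_{U\in\mathcal U}u'(UX).
$$

These functions are continuous, homogeneous and psh, and (i) holds. On isometries $\omega\ge u'(V)\ge0$, which gives (iii).

For (ii), write $X$ near $V$ in polar form $X=WP$, with $W$ near $V$ and $P$ near $\mathbb 1$. Then $\omega(X)$ is the maximum of $u'(W'P)$ over isometries $W'$. By uniform continuity, a maximizer has $\mathrm{dist}(W',V)<\varrho$. After adjusting its phase, $W'=UW$ with $U\in\mathcal U$. This proves (ii).

Finally, multiply both functions by $1-\gamma$ and add $\gamma\ln\|X\|_2^2$. For small $\gamma$, this gives (iv) and preserves (i)–(iii).

**2. The probe.** Identify $\mathcal X$ with $\mathbb C^D\otimes\mathbb C^d$, where the last factor is an ancilla, and put $\mathcal S=\mathrm{Sym}^n(\mathcal X)$. Let $dX$ be the invariant measure on the projective space of $\mathcal X$. Define

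$$
G=\int|X\rangle\langle X|^{\otimes n}e^{-n\omega(X)}\,dX,\qquad
\psi_X=G^{-1/2}X^{\otimes n}.
$$

The operator $G$ is positive definite on $\mathcal S$ and commutes with $\mathrm U(D)$. By (T3), $G^{-1/2}$ is the restriction of an operator on the ancillas. Apply that operator to $n$ unnormalized maximally entangled pairs, and let $Z$ be the squared norm of the result. The normalized vector is our probe.

For every isometry $X$, the resulting state of outputs, environments and ancillas is $\psi_X/\sqrt Z$. In particular, $\|\psi_X\|^2=Z$.

For $f\in\mathcal S$, write $f(X)=\langle f|\psi_X\rangle$. These functions are exactly the homogeneous polynomials of degree $n$, and

$$
\|f\|^2=\int|f(X)|^2e^{-n\omega}dX\le\int|f(X)|^2e^{-n\tilde u}dX. \tag{B1}
$$

**3. Localization.** Choose a small projective ball $B$ centered at $V$, and let $\Omega$ be the union of the balls of the same radius centered on $\mathcal A$. We take the radius so small that $\tilde u=\omega$ on $B$ and $\omega-\tilde u\ge r'$ on $\Omega$, for some $r'>r$. Let $B'$ be the ball at $V$ with one third of that radius.

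We claim that for every $Y\in B'$ and $g\in\mathcal S$ there is $f\in\mathcal S$ with

$$
f(Y)=g(Y),\qquad
\int|f|^2e^{-n\tilde u}dX\le(1+Cn^{-1/2})\int_B|g|^2e^{-n\omega}dX, \tag{B2}
$$

where $C$ does not depend on $n$, $Y$ or $g$. The argument is the standard localization of Bergman kernels [17].

Use the chart $X=V+\xi$, with $\xi\in V^\perp\cong\mathbb C^m$. In this chart $dX\propto\|X\|_2^{-2(m+1)}d\xi$. Put

$$
\ell=m\ln\Big(1-\frac{|\langle Y|X\rangle|^2}{\|Y\|_2^2\|X\|_2^2}\Big)\le0,\qquad
\Psi=n\tilde u+(m+1)\ln\|X\|_2^2+\ell .
$$

The function $\ell+m\ln\|X\|_2^2$ is psh. By (iv), the complex Hessian of $\Psi$ is therefore at least $n\gamma d\,\|X\|_2^{-4}$.

Let $0\le\chi\le1$ be smooth, supported in $B$, and equal to $1$ on the ball of two thirds the radius. On the support of $\bar\partial\chi$, the function $\ell$ is bounded uniformly in $Y$. Thus (T2) gives $v$ with $\bar\partial v=g\,\bar\partial\chi$ and

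$$
\int|v|^2e^{-n\tilde u-\ell}dX\le\frac{C'}n\int_B|g|^2e^{-n\omega}dX .
$$

Near $Y$, the function $v$ is holomorphic and $e^{-\ell}$ is not integrable, so $v(Y)=0$. The entire function $f=\chi g-v$ satisfies Eq. (B2) by the triangle inequality. Since $\tilde u\le\ln\|X\|_2^2+O(1)$, finiteness of its integral forces $f$ to be a polynomial of degree at most $n$ in $\xi$. This proves the claim.

**4. The test.** Put

$$
S=\int_\Omega|\psi_X\rangle\langle\psi_X|e^{-n\omega}dX ,
$$

and let $T$ be the spectral projection of $S$ onto $[0,e^{-nr}/2]$. The set $\Omega$ is invariant under unitaries on the environment. By (T3), $T$ can be measured on the outputs and ancillas alone.

For large $n$, Eqs. (B1) and (B2) with $Y=V$ give, for every $g\in\mathcal S$,

$$
|g(V)|^2\le Z\|f\|^2\le2Z\int_B|g|^2e^{-n\omega}dX .
$$

By (i), it follows that $|g(X)|^2\le2Z\langle g|S|g\rangle$ for every $X\in\mathcal A$. Taking $g=T\psi_X$ gives $\|g\|^4\le Ze^{-nr}\|g\|^2$. The passing probability $\|g\|^2/Z$ is therefore at most $e^{-nr}$.

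Next let $Y\in B'$ be an isometry, and apply Eq. (B2) to the unit vector $g=\psi_Y/\sqrt Z$. Then $\langle f|g\rangle=1$, so

$$
\|f-g\|^2=\|f\|^2-1\le Cn^{-1/2}.
$$

Also $\langle f|S|f\rangle\le2e^{-nr'}$, and hence $\|(\mathbb 1-T)f\|^2\le4e^{-n(r'-r)}$. Together these give $\|(\mathbb 1-T)g\|^2=O(n^{-1/2})$. Every channel near $\kappa$ has a dilation in $B'$, by continuity of the square root of the Choi matrix. ∎

We now prove Theorem 1. Since $\mathbb E\|\hat P-P_\kappa\|_2\le1/\sqrt{n_1}$, McDiarmid's inequality gives

$$
\mathbb P\big[\|\hat P-P_\kappa\|_2>(1+\sqrt t)/\sqrt{n_1}\big]\le e^{-t}. \tag{B3}
$$

Thus $\mathbb P[\phi\notin I_1]\le\epsilon/2$. Conditionally on Step 1, the probability that $\phi\notin I_2$ and the test passes is at most $\epsilon/2$. This proves exactness.

Let $L/n\to r$, and take $I$ and $r'$ with $R(\kappa,I)>r'>r$. Then $n_2/n\to1$ and $L^{1/3}/\sqrt n\to0$. By Eq. (B3), the event $\|\hat P-P_\kappa\|_2\le L^{1/3}/\sqrt n$ has probability tending to one.

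On this event and for large $n$, Lemma 1 at rate $r'$ supplies a certificate for $I$. Hence $|I_2|\le|I|+1/n$, and the chosen certificate passes with probability at least $1-L^{-1/3}$. Since $\delta\le|\Phi|/2$ always, Eq. (4) follows. ∎

## Appendix C: Proof of Theorem 2

Let $T_1$ be the operator of the event that the reported interval lies in $I$, and $T_0$ that of its complement. For $X\in\mathcal X$, put

$$
q_j(X)=\mathrm{Tr}\big[T_j(\mathrm{Tr}_{\rm env}|X\rangle\langle X|)^{\otimes n}\big].
$$

Each $q_j$ is a sum of squared moduli of homogeneous polynomials of degree $n$, so $\ln q_j$ is psh. On isometries $q_0+q_1=1$, and exactness gives $q_1\le\epsilon$ on $\mathcal A(I)$.

**(a)** Consider

$$
u(X)=\frac1n\sum_{j:\,q_j(V)>0}q_j(V)\ln\frac{q_j(X)}{q_j(V)} . \tag{C1}
$$

On isometries, $-nu$ is a relative entropy, so $u$ is a witness. On $\mathcal A(I)$ we have $nu\le p\ln\epsilon+\ln2$. This is Eq. (5).

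**(b)** Suppose that $\liminf\mathbb E[\delta]<\delta_*(\kappa,r')$ for some $r'<r$. We may intersect all reported intervals with $\Phi$. Markov's inequality and a finite covering give a fixed interval $I$ with $|I|/2<\delta_*(\kappa,r')$, such that $p$ is bounded away from zero along a subsequence. We show that $R(\kappa,I)\ge r$, which contradicts Eq. (3).

Under condition 1, we can choose $I$ so that $p\to1$, and (a) applies.

Under condition 2 or 3, fix $t\in(0,1)$ and put

$$
u_n=\frac{1-t}n\ln q_1+t\,u_V .
$$

Its maximum over isometries is $-a_n$, where $0\le a_n\le n^{-1}\ln(1/p)\to0$. A maximizer $W_n$ satisfies $t\,\mathrm{dist}(W_n,V)^2/d\le a_n$. After adjusting its phase, we can write $W_n=U_nV$ with unitaries $U_n\to\mathbb 1$. Then $X\mapsto u_n(U_nX)+a_n$ is a witness.

The channel of $U_nX$ approaches that of $X$, uniformly on $\mathcal A(I)$. Under condition 3, this gives $q_1(U_nX)\le\epsilon$ for large $n$. Under condition 2, the Choi matrix of $U_nX$ is at most $e^{o(1)}$ times that of $X$, so $q_1(U_nX)\le e^{o(n)}\epsilon$. In both cases $R(\kappa,I)\ge(1-t)r$. Let $t\to0$. ∎

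## Appendix D: Proof of Theorem 3

If $\phi\notin I$, then $R=0$. We therefore take $I=(\phi-a,\phi+b)$ with $a,b>0$, and write $z=x+iy$.

### 1. Upper bounds on $R$

Let $u$ be a witness with $u\le-E<0$ on $\mathcal A(I)$. Continue $V_\theta$ analytically. The function $w(z)=u(V_{\phi+z})$ is subharmonic on a disc $|z|\le z_0$. It satisfies $w(0)=0$, and $w\le-E$ at real points outside $(-a,b)$. Taylor expansion of $V_\theta$, together with $V_\theta^\dagger V_\theta=\mathbb 1$, gives

$$
V_{\theta+iy}^\dagger V_{\theta+iy}=\mathbb 1+2yH_\theta+2y^2\dot V_\theta^\dagger\dot V_\theta+O(|y|^3). \tag{D1}
$$

**Case (a).** Multiply $V_\theta$ by $e^{-i(\theta-\phi)h}$ so that $2\|H_\phi\|=\Delta$. Given $\Delta'>\Delta$, Eqs. (A1) and (D1) imply $w\le\Delta'|y|$ if $z_0$ is small.

The function $\mathrm{Re}\sqrt{(a+z)(b-z)}$ is harmonic off the real slits $x\le-a$ and $x\ge b$. It vanishes on them and is at least $|y|$. The maximum principle gives

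$$
0=w(0)\le\Delta'\sqrt{ab}-\mu E,
$$

where $\mu$ is the harmonic measure of the slits in the disc, seen from $0$. As $a+b\to0$ we have $\mu\to1$. Hence $R\le(1+o(1))\Delta|I|/2$.

**Case (b).** The linear map $h\mapsto V_\theta^\dagger hV_\theta$ has constant rank. The constraint in Eq. (1) therefore has an analytic solution $h_\theta$ that is optimal at $\phi$. Multiply $V_\theta$ by the solution of $\dot g=-igh_\theta$ with $g_\phi=\mathbb 1$. Then $H_\theta=0$ near $\phi$ and $4\|\dot V_\phi\|^2=F$. Given $F'>F$, it follows that $w\le F'y^2/2$ if $z_0$ is small.

On the upper half-plane, let $\zeta(s)=\mathrm{artanh}(s)/s$. Its boundary values are real and at least $1$ on $(-1,1)$. For real $|s|>1$, they have positive real part and imaginary part $\pi/(2s)$. Since $\zeta$ belongs to the Hardy space $H^2$, we have $\mathrm{Re}\,\zeta\ge0$ throughout.

For fixed $M>0$, the function $\zeta_M=\zeta/(1+\zeta/M)$ therefore satisfies $|\zeta_M|\le M$ and $|\mathrm{Im}\,\zeta_M|\le|\mathrm{Im}\,\zeta|$. It is at least $M/(M+1)$ on $(-1,1)$. Also, $\zeta_M(i\tau)$ is real and tends to $0$ as $\tau\to\infty$.

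Put

$$
z(s)=b(1+2/M)\,[\zeta_M(s)-\zeta_M(i\tau)].
$$

For small $b$ and large $\tau$, this map stays in the disc and is at least $b$ on $(-1,1)$. The Poisson inequality at $i\tau$ gives

$$
0\le\int_{\mathbb R}\frac{\tau^2\,w(z(s))}{\tau^2+s^2}\,ds
\le-\frac{2E\tau^2}{\tau^2+1}+\frac{F'}2\,b^2\Big(1+\frac2M\Big)^2\frac{\pi^2}2 .
$$

Let $\tau\to\infty$. Since $M$ and $F'$ are arbitrary, $R\le(1+o(1))\pi^2Fb^2/8$ as $b\to0$. The same bound holds with $a$ in place of $b$. This proves both lower bounds on $\delta_*$.

### 2. Lower bounds on $R$

Take $a=b=\delta$, and fix a small $\gamma>0$.

**Case (a).** By norm duality and $\mathbb 1\in\mathcal K$, there are states $\sigma_0,\sigma_1$ with $\sigma_0-\sigma_1\perp\mathcal K$ and $\mathrm{Tr}[(\sigma_0-\sigma_1)H]=\Delta$. They are the marginals of the code words of [3].

Put $a_j(X)=\mathrm{Tr}[\sigma_jV^\dagger X]$, and define $z$ modulo $2\pi$ by $e^{iz}=a_1/a_0$. Let

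$$
v(z)=|y|+1-\mathrm{Re}\sqrt{1-z^2}.
$$

This continuous function takes values in $[0,1]$ and vanishes at $0$. It equals $1$ for real $|z|\ge1$ and tends to $1$ at infinity. Moreover, $|y|-v$ is subharmonic. With $c=\Delta\delta$, set

$$
u=(1-\gamma)\Big[\ln|a_0a_1|+|y|-c\inf_{k\in\mathbb Z}v\Big(\frac{z-2\pi k}c\Big)\Big]+\gamma u_V .
$$

The bracket is psh where $a_0a_1\ne0$, and it is at most $\ln\max_j|a_j|^2$. It therefore extends to a psh function with the same bound, and $u$ is a witness.

Consider $X\in\mathcal A(I)$ close to $V$, up to a phase. By injectivity and compactness, $X=gV_{\phi+t}$ with $g$ a unitary on the environment, where $t$ and $g^\dagger V-V$ are small. Since $V^\dagger gV\in\mathcal K+i\mathcal K$,

$$
a_1-a_0=\mathrm{Tr}\big[(\sigma_1-\sigma_0)(g^\dagger V)^\dagger(V_{\phi+t}-V)\big]=i\Delta t\,(1+o(1)).
$$

Thus $z=\Delta t(1+o(1))$ as $X\to V$, while $|\Delta t|\ge c$. On a small fixed neighborhood of $V$, the infimum is consequently at least $1-\gamma$ for all small $\delta$. Outside that neighborhood, $\gamma u_V\le-c$ for small $\delta$. Hence $R\ge(1-\gamma)^2\Delta\delta$.

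**Case (b).** By [3], some probe with $N$ uses has quantum Fisher information above $N(F-\gamma)$. Measure its symmetric logarithmic derivative, and form the witness $u$ of Eq. (C1) from all its outcomes, with $N$ in place of $n$.

Taylor expansion gives $u\le-(F-\gamma)t^2/2$ on dilations of $\kappa_{\phi+t}$, for small $|t|$. For the remaining $t$, the function $u_V$ is below a negative constant. The witness $(1-\gamma)u+\gamma u_V$ thus gives $R\ge(1-\gamma)(F-\gamma)\delta^2/2$ for small $\delta$. ∎

## Appendix E: Details of the Ramsey interferometer

The noiseless case is Theorem 3(a). Both noisy families satisfy the hypotheses of Theorem 3(b), so one bound remains to be proved for each.

### 1. Dephasing

We use the classical simulation idea of [5]. The channel multiplies the coherence by $\lambda e^{i\theta}$. Draw the chord of the unit circle through $\lambda e^{i\phi}$ and $\lambda e^{i(\phi+b)}$. Both channels are mixtures of the two phase gates at its ends, with weights $(1\pm x)/2$ in opposite orders, where

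$$
x=\frac{\lambda\sin(b/2)}{\sqrt{1-\lambda^2\cos^2(b/2)}} .
$$

Lemma 1 and the classical Stein lemma give $R\le2x\,\mathrm{artanh}\,x=(1+o(1))Fb^2/2$. The same holds for $a$. Hence $\delta_*\ge(1-o(1))\sqrt{2r/F}$.

### 2. Loss

We first construct a function $v\ge0$ on $\mathbb C$ such that

$$
\nabla^2v\le1,\qquad v(0)=0,\qquad v=0\ \text{for }|y|\ge1,\qquad v=\tfrac12\ \text{for real }|z|\ge\tfrac2\pi . \tag{E1}
$$

Consider $z(s)=\frac2\pi s\arctan(1/s)$ for $\mathrm{Re}\,s>0$. On the positive axis it increases from $0$ to $2/\pi$. On the imaginary axis,

$$
z(it)=\begin{cases}\frac2\pi t\,\mathrm{artanh}\,t+it,&|t|<1,\\[2pt] \frac2\pi t\,\mathrm{artanh}(1/t),&|t|>1.\end{cases}
$$

By the argument principle on each quadrant, it maps the right half-plane conformally onto

$$
\mathcal N=\{|y|<1,\ x>\tfrac2\pi y\,\mathrm{artanh}\,y\}\setminus[\tfrac2\pi,\infty),
$$

preserving the sign of the imaginary part.

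On $\mathcal N$, define the harmonic function $w=-\mathrm{Re}\int_0^zs\,dz$. Its gradient is $(-\mathrm{Re}\,s,\mathrm{Im}\,s)$. On the curved boundary $s=iy$, so $w$ joins $y^2/2$ with matching first derivatives. On the slit, $w$ is constant and equal to

$$
-\frac2\pi\int_0^\infty\big(1-s\arctan(1/s)\big)\,ds=-\frac12 .
$$

Extend $w$ by $y^2/2$ to the rest of $x\ge0$, and evenly in $x$. The signs of the gradient show that $-1/2\le w\le y^2/2$. The slits consist of minima, so $w$ is subharmonic there as well. Thus $v=y^2/2-w$ satisfies Eq. (E1).

The lossy channel has Kraus operators

$$
K_0=\sqrt\eta\,(|0\rangle\langle0|+e^{i\theta}|1\rangle\langle1|),\qquad
K_{j+1}=\sqrt{1-\eta}\,|{\perp}\rangle\langle j|\quad(j=0,1).
$$

Put $\alpha_j=\langle j,0|X|j\rangle$ and $\beta_j=\langle{\perp},j+1|X|j\rangle$. Define $z$ modulo $2\pi$ by $\alpha_1/\alpha_0=e^{i(\phi+z)}$, and let

$$
u_0=\frac12\sum_{j=0,1}\Big[\eta\ln\frac{|\alpha_j|^2}\eta+(1-\eta)\ln\frac{|\beta_j|^2}{1-\eta}\Big].
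$$

Let $e(t)$ be the relative entropy of a coin with bias $\eta$ from a coin with bias $\eta e^t$, taken to be $+\infty$ if $\eta e^t\ge1$. Put

$$
c(y)=\min_t\tfrac12[e(t+y)+e(t-y)].
$$

This function is convex, and it is smooth near $0$ with $c(0)=0$ and $c''(0)=F$. The choice $t=-|y|$ shows that $c(y)\le\eta|y|$. Contractions satisfy $|\alpha_j|^2+|\beta_j|^2\le1$, and hence $u_0+c(y)\le0$.

For $F'<F$ and small $h>0$, define

$$
u=u_0+c(y)-F'h^2\min_{k\in\mathbb Z}v\Big(\frac{z-2\pi k}h\Big).
$$

By Eq. (E1), $u$ is psh where $\alpha_0\alpha_1\ne0$. It is at most $\ln\|X\|^2$, so it extends to a witness. The bound $c(y)\le\eta|y|$ shows that the extension equals $-\infty$ where $\alpha_0=\alpha_1=0$.

Take any dilation of a channel with phase $\theta$ and any survival probability. Either $\alpha_0=\alpha_1=0$, or $z=\theta-\phi$. Thus $u\le-F'h^2/2$ whenever $\theta\in\Phi$ and $|\theta-\phi|\ge2h/\pi$, provided $h$ is small. It follows that

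$$
\delta_*\le(1+o(1))\,\frac2\pi\sqrt{\frac{2r}F},
$$

whether or not $\eta$ is known. Enlarging the model cannot decrease $\delta_*$, so Theorem 3(b) gives the matching lower bound in both cases. ∎
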